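\documentclass[a4paper,12pt]{article}

\usepackage{parskip}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mcf}{\mathcal}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\quarter}{\tfrac{1}{4}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\prox}{Prox}

\title{\bfseries\sffamily A Uniqueness Theorem for the Homogeneous Embedding among Smooth Douglas-Rachford Schemes}
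\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study which nonlinear versions of the Douglas-Rachford algorithm converge on monotone inclusions in $\R^n$.
We consider stationary schemes with an $n$-dimensional state, in which the two resolvents are replaced by smooth nondegenerate subproblems and the averaging step by a smooth nonlinear one.
For $n\ge4$ and schemes defined on the whole primal-dual space, we show that only two choices of subproblems are compatible with convergence, up to linear preconditioning.
One is the classical choice, and the other comes from the homogeneous self-dual embedding.
For every other choice there are problems with strongly monotone Lipschitz operators on which the scheme cycles, and the cycles can be placed arbitrarily close to the solution.
Within this class, the scalar equation solved by the homogeneous algorithm therefore cannot be removed without returning to the classical subproblems.
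We also show that, for $n\ge4$, the Bregman Douglas-Rachford method cycles on some monotone inclusion for every smooth non-quadratic kernel with positive definite Hessian.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Douglas-Rachford algorithm (DRA)} finds a zero of the sum of two maximally monotone operators by evaluating each of their resolvents once per iteration \cite{LM79}.
It stores a single vector, and it converges for every step size whenever a zero exists.
Its speed depends strongly on the metric in which the resolvents are evaluated.
Any constant metric can be used without losing convergence, and it is natural to ask whether a geometry that varies from point to point can be used as well.

One such geometry comes from the \emph{homogeneous self-dual embedding (HSDE)}, which was developed for linear programs \cite{YTM94} and extended to monotone complementarity problems in \cite{AY99}.
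The SCS solver applies DRA to this embedding \cite{OCPB16,OD21}.
Banjac \cite{Ban26} recently used perspective functions to embed the problem of minimizing the sum of two convex functions, and showed that each step of DRA then reduces to a proximity operator coupled with a scalar equation.
For quadratic cone programs his algorithm coincides with that of \cite{OD21}, although the two derivations have little in common.
When written in the variables of the original problem, it is a nonlinear version of DRA whose state lies on a sphere.

Other nonlinear versions have proved harder to analyze.
The Bregman Douglas-Rachford method \cite{MXZ25} replaces the squared norm by a convex kernel adapted to the problem, and counterexamples to its convergence have been found in matrix scaling and optimal transport \cite{BDRS26}.
On Hadamard manifolds, the reflections on which the usual convergence proof rests can be expansive \cite{BPS16}.
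These results concern particular constructions.
They leave open whether the HSDE is one of many convergent nonlinear versions of DRA or an isolated one.

In this paper we show that it is isolated.
We define a class of smooth stationary schemes with an $n$-dimensional state, without assuming homogeneity, nonexpansiveness, or the existence of a Lyapunov function.
Our main result, Theorem~\ref{thm:main}, applies when $n\ge4$ and the scheme is defined on the whole primal-dual space.
It states that, unless the scheme solves the subproblems of the classical or of the homogeneous algorithm, up to linear preconditioning, it cycles on some inclusion with strongly monotone Lipschitz operators.
Both exceptional families converge locally with their usual averaging step.
Hence the HSDE, which was introduced to detect infeasibility, is already singled out by the requirement of convergence on solvable problems.

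The closest earlier result is due to Ryu \cite{Ryu20}.
He proved that DRA is the only unconditionally convergent splitting without lifting that is built from one resolvent of each operator, additions and scalar multiplications.
That class is described by finitely many scalars and contains neither the homogeneous nor the Bregman method, whereas ours is described by arbitrary smooth maps.
Ryu's conclusion that the two step sizes must agree corresponds to our first-order condition (Proposition~\ref{prop:first}).
The main new step is a second-order condition (Proposition~\ref{prop:second}), which holds automatically for linear schemes.
A related characterization is given in \cite{ABB04}, where Hessian metrics are singled out by an integrability property that yields Lyapunov functions for gradient flows.

Several of our tools are classical.
The lift in \S\ref{sec:lift} is the homogenization of \cite{AY99}, and it is also the light cone model of M\"obius geometry \cite{HJ03}.
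The calculation in Lemma~\ref{lem:resonance} is first-order averaging at a $1{:}2$ resonance \cite{SVM07}.
The arguments in \S\ref{sec:geometry} adapt to an indefinite quadratic form known facts on umbilic submanifolds and conformal products \cite{HJ03,Toj07}.
We prove the versions that we need.

We fix notation in the remainder of \S\ref{sec:intro} and collect properties of the lift in \S\ref{sec:lift}.
\S\ref{sec:schemes} defines the schemes and states the main result.
\S\ref{sec:cycles} constructs cycles when either of two local conditions fails, and \S\ref{sec:geometry} recovers the embedding from these conditions.
Finally, \S\ref{sec:applications} gives two applications.

\subsection{Notation}\label{sec:notation}

We refer to \cite{BC17} for standard results on monotone operators.
Smooth means $C^\infty$.
We write $x\cdot y=\sum_j x_jy_j$, also for complex vectors, and extend real multilinear maps to complex arguments by multilinearity.

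For $z=(x,\nu)$ and $z'=(x',\nu')$ in $\R^{2n}=\R^n\times\R^n$, we define
\[
  [z,z']\eqdef\half(x\cdot\nu'+x'\cdot\nu),\qquad q(z)\eqdef[z,z]=x\cdot\nu .
\]
The form $q$ has signature $(n,n)$, and we use the same notation on $\R^{2n+2}=\R^{n+1}\times\R^{n+1}$.
In these two spaces the symbol $\perp$ always refers to $[\cdot,\cdot]$.
A vector or subspace is \emph{null} if $q$ vanishes on it.
A \emph{preconditioner} is a linear map $W$ of one of these spaces into itself such that $q\circ W=q$.

A subset of $\R^{2n}$ is \emph{monotone} if $q(z-z')\ge0$ for all its points $z\ne z'$, and \emph{antimonotone} if $q(z-z')\le0$.
We add the word \emph{strictly} when the inequality is strict.

For a $2\pi$-periodic function $u$ and two arguments $t,t'$, we write
\[
  \Delta u\eqdef u(t)-u(t'),\qquad \delta\eqdef|e^{it}-e^{it'}| .
\]
If $u$ is smooth, then $\Delta u=O(\delta)$, uniformly over compact smooth families of such functions.

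\section{Preliminaries on the Homogeneous Lift}\label{sec:lift}

We denote points of $\R^{2n+2}$ by $((x,\tau),(\nu,\kappa))$.
The \emph{lift} of $z=(x,\nu)\in\R^{2n}$ is
\[
  \hat z\eqdef\big((x,1),(\nu,-x\cdot\nu)\big).
\]
Let $L_z\colon\R^{2n}\to\R^{2n+2}$ be the derivative of the lift at $z$, and let $o\eqdef((0,0),(0,-2))$.

\begin{proposition}\label{prop:lift}
The following hold for all $z,z',\zeta,\zeta'\in\R^{2n}$.
\begin{enumerate}[label=(\roman*)]
  \item $q(\hat z)=q(o)=0$, $[\hat z,o]=-1$, and $q(z-z')=-2[\hat z,\hat z']$.
  \item $[L_z\zeta,L_z\zeta']=[\zeta,\zeta']$ and $[L_z\zeta,\hat z]=[L_z\zeta,o]=0$. Hence $\R^{2n+2}=\ran L_z\oplus\R\hat z\oplus\R o$.
  \item The second derivative of the lift in the directions $\zeta,\zeta'$ is $[\zeta,\zeta']\,o$.
  \item The lifts of the points of any nonempty open set span $\R^{2n+2}$.
  \item Every null vector with $\tau\ne0$ is a multiple of a lift, and such vectors are dense in the set of null vectors of $\R^{2n+2}$.
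\end{enumerate}
\end{proposition}
\begin{proof}
For $\zeta=(\xi,\eta)$ we have $L_z\zeta=((\xi,0),(\eta,-2[z,\zeta]))$, and (i)--(iii) follow by substitution.
Part (iv) holds because the functions $x_j$, $\nu_j$, $1$ and $x\cdot\nu$ are linearly independent on every nonempty open set.
The first claim in (v) follows from $x\cdot\nu+\tau\kappa=0$.
For the second, take a null vector with $\tau=0$.
If $\kappa=0$, we perturb $\tau$.
Otherwise, we perturb $(x,\nu)$ so that $x\cdot\nu\ne0$ and set $\tau=-x\cdot\nu/\kappa$.
\end{proof}

\section{Nonlinear Douglas-Rachford Schemes}\label{sec:schemes}

Let $A$ and $B$ be maximally monotone operators on $\R^n$.
We write the inclusion $0\in Ax+Bx$ in the following primal-dual form:
\begin{equation}\label{eqn:problem}
  \text{find}\quad z=(x,\nu)\in\mcf A\cap\mcf B,
  \qquad\text{where}\quad \mcf A\eqdef\gra A,\quad \mcf B\eqdef\gra(-B).
  \tag{$\mcf P$}
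\end{equation}
The set $\mcf A$ is monotone and the set $\mcf B$ is antimonotone.

Let $\mcf Z\subseteq\R^{2n}$ be nonempty, open and connected, and let $M$ and $M'$ be smooth $n$-dimensional manifolds.
Let $\pi\colon\mcf Z\to M$ and $\rho\colon\mcf Z\to M'$ be smooth, and let $\Phi$ be a smooth map into $M$ defined on an open neighborhood of the diagonal of $\mcf Z\times\mcf Z$.
Starting from a state $s^1\in M$, we consider the iteration
\begin{subequations}\label{eqn:scheme}
\begin{align}
  &\text{find } z^k\in\mcf A\cap\mcf Z \text{ such that } \pi(z^k)=s^k \label{eqn:scheme:A}\\
  &\text{find } \tilde z^k\in\mcf B\cap\mcf Z \text{ such that } \rho(\tilde z^k)=\rho(z^k) \label{eqn:scheme:B}\\
  &s^{k+1}\gets\Phi(z^k,\tilde z^k). \label{eqn:scheme:update}
\end{align}
\end{subequations}
The passage from $\pi(z^k)$ to $\rho(z^k)$ plays the role of the reflected resolvent of $A$, and the passage from $\rho(\tilde z^k)$ to $\pi(\tilde z^k)$ that of $B$.
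A \emph{run} is an infinite sequence $(z^k,\tilde z^k)$ satisfying \eqref{eqn:scheme}.

\begin{definition}\label{def:scheme}
The triple $(\pi,\rho,\Phi)$ is a \emph{scheme} on $\mcf Z$ if the following hold for all $z\in\mcf Z$.
\begin{enumerate}[label=(A\arabic*)]
  \item\label{A1} The form $q$ is negative definite on $E_-(z)\eqdef\ker D\pi(z)$ and positive definite on $E_+(z)\eqdef\ker D\rho(z)$.
  \item\label{A2} $\Phi(z,z)=\pi(z)$, and there is $\theta(z)>0$ such that $D_2\Phi(z,z)=\theta(z)D\pi(z)$ on $E_+(z)$.
\end{enumerate}
Two schemes on $\mcf Z$ are \emph{equivalent} if they have the same subspaces $E_-(z)$ and $E_+(z)$ at every point.
\end{definition}

Both kernels have dimension at least $n$, and a definite subspace has dimension at most $n$.
Hence $\pi$ and $\rho$ are submersions, $\R^{2n}=E_+(z)\oplus E_-(z)$, and $\theta$ is smooth.

Condition \ref{A1} is a nondegeneracy condition.
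It makes the level sets of $\pi$ locally strictly antimonotone and those of $\rho$ locally strictly monotone, so that solutions to the subproblems \eqref{eqn:scheme:A}--\eqref{eqn:scheme:B} are locally unique.
Condition \ref{A2} says that solutions to \eqref{eqn:problem} give fixed points and that, to first order, the state moves from $\pi(z^k)$ toward $\pi(\tilde z^k)$.
It allows any smooth positive relaxation parameter, as well as geodesic and Bregman averages.
The level sets of equivalent schemes have the same connected components.
Locally, such schemes solve the same subproblems and differ only in the coordinates used on $M$ and $M'$ and in the averaging step.

\subsection{Classical schemes}

Let $W$ be a preconditioner on $\R^{2n}$ and write $Wz=(X,Y)$.
The associated \emph{classical scheme} on $\R^{2n}$ is
\[
  \pi(z)=X+Y,\qquad \rho(z)=X-Y,\qquad \Phi(z,\tilde z)=\half\big(\pi(z)+\pi(\tilde z)\big).
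\]
It satisfies \ref{A1}, and \ref{A2} with $\theta=\half$.
The choice $W(x,\nu)=(\gamma^{-1/2}x,\gamma^{1/2}\nu)$ gives DRA with step size $\gamma$, and $W(x,\nu)=(Tx,T^{-T}\nu)$ gives DRA in a general constant metric.

\subsection{Homogeneous schemes}\label{sec:homogeneous}

Let $W$ be a preconditioner on $\R^{2n+2}$ and write $W\hat z=(X,Y)$.
Since $X\cdot Y=0$, we have $\sigma(z)\eqdef\norm{X+Y}=\norm{X-Y}>0$.
The associated \emph{homogeneous scheme} on $\R^{2n}$ takes values in the unit sphere of $\R^{n+1}$ and is given by
\[
  \pi(z)=\frac{X+Y}{\sigma(z)},\qquad
  \rho(z)=\frac{X-Y}{\sigma(z)},\qquad
  \Phi(z,\tilde z)=\frac{\pi(z)+\pi(\tilde z)}{\norm{\pi(z)+\pi(\tilde z)}} .
\]
Condition \ref{A2} holds with $\theta=\half$.
To verify \ref{A1}, let $V\eqdef W^{-1}\{(X,X)\mid X\in\R^{n+1}\}$.
This subspace is positive definite, $V^\perp$ is negative definite, and
\begin{equation}\label{eqn:kernels}
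  E_+(z)=\{\zeta\mid L_z\zeta\in V+\R\hat z\},\qquad
  E_-(z)=\{\zeta\mid L_z\zeta\in V^\perp+\R\hat z\}.
\end{equation}
By Proposition~\ref{prop:lift}, we have $q(L_z\zeta-\lambda\hat z)=q(\zeta)$ for every $\lambda\in\R$, and $L_z\zeta-\lambda\hat z\ne0$ when $\zeta\ne0$.
This proves \ref{A1}.

For $W=I$, $A=\partial f$ and $B=\partial g$, this scheme is \cite[Alg.~1]{Ban26} with its state normalized, for as long as the scalars $\tau^k$ and $\tilde\tau^k$ of that algorithm are positive.
Indeed, given the state $(p,r)$, that algorithm finds $\tau>0$ such that $x=\prox_f(p/\tau)$ and $\nu=p/\tau-x$ satisfy $\tau-r=\tau\,x\cdot\nu$.
Equivalently,
\[
  z=(x,\nu)\in\mcf A,\qquad (p,r)=\tau\,(x+\nu,\,1-x\cdot\nu)=\tau\sigma(z)\pi(z).
\]
The reflected point $2\tau(x,1)-(p,r)$ equals $\tau\sigma(z)\rho(z)$.
The second step writes it as $\tilde\tau\sigma(\tilde z)\rho(\tilde z)$ with $\tilde z\in\mcf B$, and the new state is $\half\tau\sigma(z)\big(\pi(z)+\pi(\tilde z)\big)$.

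\subsection{Convergence}

The following result is the usual Fej\'er argument, which we include to cover all preconditioners.

\begin{proposition}\label{prop:converse}
Consider a classical or homogeneous scheme, and let $z^\star$ solve \eqref{eqn:problem}.
Every bounded run with $\norm{s^1-\pi(z^\star)}\le1$ converges to a solution.
Every $s^1$ sufficiently close to $\pi(z^\star)$ generates a unique run, and this run is bounded.
\end{proposition}
\begin{proof}
In both cases the map $(\pi,\rho)$ is injective.
Setting $\sigma\equiv1$ in the classical case, and using Proposition~\ref{prop:lift}(i) in the homogeneous case, we have
\begin{equation}\label{eqn:cayley}
  q(z-z')=\quarter\sigma(z)\sigma(z')\big(\norm{\pi(z)-\pi(z')}^2-\norm{\rho(z)-\rho(z')}^2\big).
\end{equation}
Let $s^\star=\pi(z^\star)$, $\tilde s^k=\pi(\tilde z^k)$ and $d_k=\half\norm{\tilde s^k-s^k}$.
Since $\mcf B$ is antimonotone and $\mcf A$ is monotone, \eqref{eqn:cayley} yields
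\begin{equation}\label{eqn:fejer}
  \norm{\tilde s^k-s^\star}\le\norm{\rho(z^k)-\rho(z^\star)}\le\norm{s^k-s^\star}.
\end{equation}
In the classical case it follows that $\norm{s^{k+1}-s^\star}^2\le\norm{s^k-s^\star}^2-d_k^2$.
In the homogeneous case it follows that $s^{k+1}\cdot s^\star\ge(1-d_k^2)^{-1/2}\,s^k\cdot s^\star$, where $s^1\cdot s^\star\ge\half$.
In both cases $\norm{s^k-s^\star}$ is nonincreasing and $d_k\to0$.

By injectivity of $(\pi,\rho)$, every cluster point of the run has the form $(\bar z,\bar z)$, and $\bar z$ is a solution because $\mcf A$ and $\mcf B$ are closed.
Repeating the argument with $\bar z$ in place of $z^\star$, from a sufficiently late iterate, gives $s^k\to\pi(\bar z)$.
By \eqref{eqn:fejer}, also $\rho(z^k)\to\rho(\bar z)$, so the cluster point is unique.

Finally, \eqref{eqn:cayley} shows that $\pi$ is injective on $\mcf A$ and $\rho$ is injective on $\mcf B$.
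Both sets are homeomorphic to $\R^n$ by Minty's theorem.
By invariance of domain, the two restrictions are homeomorphisms onto open sets.
These sets contain closed balls of some radius $\varepsilon\le1$ around $\pi(z^\star)$ and $\rho(z^\star)$.
If $\norm{s^1-s^\star}\le\varepsilon$, then the estimates above keep $s^k$ and $\rho(z^k)$ in these compact balls, which proves the last claim.
\end{proof}

\subsection{Main result}

\begin{definition}
A scheme has \emph{small cycles} at $z_0\in\mcf Z$ if, for every neighborhood $\mcf U$ of $z_0$, there are strongly monotone Lipschitz operators $A,B\colon\R^n\to\R^n$ such that $z_0$ is the unique solution to \eqref{eqn:problem} and the scheme has a nonconstant periodic run whose points all lie in $\mcf U$.
\end{definition}

Classical and homogeneous schemes have no small cycles by Proposition~\ref{prop:converse}.
Our main result is a converse.

\begin{theorem}\label{thm:main}
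Let $n\ge4$.
A scheme on $\R^{2n}$ that is equivalent neither to a classical scheme nor to a homogeneous scheme has small cycles at every point of a nonempty open set.
\end{theorem}

\begin{remark}
The theorem determines the subproblems, and it leaves the averaging step free within \ref{A2}.
As in \cite{Ryu20}, the operators in the counterexamples need not be subdifferentials, so we do not classify the schemes that converge only on minimization problems.
We also make no claim for $n\le3$, or for methods with a larger state or iteration-dependent parameters.
\end{remark}

\section{Constructing Cycles}\label{sec:cycles}

Throughout this section we fix a scheme on $\mcf Z$ and a point $z_0\in\mcf Z$.
Let $\Pi(z)$ be the projection onto $E_+(z)$ along $E_-(z)$, and define the bilinear form
\[
  b_z(\zeta,\zeta')\eqdef\theta(z)^{-1}[\Pi(z)\zeta,\zeta'].
\]
We will first prescribe a slowly moving periodic run and then interpolate the operators.

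\subsection{From loops to cycles}

Let $\zeta$ be a smooth $2\pi$-periodic curve contained in a null subspace of $\R^{2n}$, such that $z(t)\eqdef z_0+\zeta(t)\in\mcf Z$.
Set
\[
  \omega(t)\eqdef\theta(z(t))^{-1}\,\Pi(z(t))\,\dot\zeta(t).
\]
We call $\zeta$ an \emph{admissible loop} if there is $c>0$ such that, for all $t,t'$,
\begin{equation}\label{eqn:loop}
  [\omega(t),\zeta(t)]\le-c,\qquad [\Delta\omega,\Delta\zeta]\le-c\,\delta^2 .
\end{equation}

\begin{lemma}\label{lem:loop}
If every neighborhood of $0$ contains an admissible loop, then the scheme has small cycles at $z_0$.
\end{lemma}
\begin{proof}
By \ref{A1} and \ref{A2}, the derivative of $\tilde z\mapsto(\rho(\tilde z),\Phi(z_0,\tilde z))$ at $z_0$ is invertible.
The implicit function theorem gives a smooth map $\Xi$, defined near $(z_0,z_0)$, such that
\begin{equation}\label{eqn:Xi}
  \rho(\Xi(z,z'))=\rho(z),\qquad \Phi(z,\Xi(z,z'))=\pi(z'),\qquad \Xi(z,z)=z .
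\end{equation}
Differentiating with respect to $z'$ gives $D_2\Xi(z,z)=\theta(z)^{-1}\Pi(z)$.

Given $\mcf U$, choose an open neighborhood $\mcf V\subseteq\mcf U$ of $z_0$ such that $\Xi$ maps $\mcf V\times\mcf V$ into $\mcf U$.
Take an admissible loop with $z(t)\in\mcf V$ for all $t$.
For small $h>0$ we have
\[
  \tilde z_h(t)\eqdef\Xi\big(z(t),z(t+h)\big)=z_0+\zeta(t)+h\,\omega(t)+h^2R(t,h),
\]
where $R$ is smooth and periodic in $t$.
Since $q(\zeta)=q(\Delta\zeta)=0$, we obtain
\[
  q(\tilde z_h(t)-z_0)=2h[\omega(t),\zeta(t)]+O(h^2),\qquad
  q(\Delta\tilde z_h)=2h[\Delta\omega,\Delta\zeta]+O(h^2\delta^2),
\]
uniformly in $t,t'$.
Fix $h=2\pi/N$ with $N$ a large integer.
By \eqref{eqn:loop}, the points $z_0,\tilde z_h(h),\ldots,\tilde z_h(Nh)$ are distinct and form a strictly antimonotone set.

Let $J(x,\nu)\eqdef(\nu,x)$.
For $\varepsilon>0$, define
\[
  z^k\eqdef z_0+(I+\varepsilon J)\zeta(kh),\qquad \tilde z^k\eqdef\Xi(z^k,z^{k+1}).
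\]
Every null vector $v$ satisfies $q(v+\varepsilon Jv)=\varepsilon\norm{v}^2$, and the vectors $0,\zeta(h),\ldots,\zeta(Nh)$ are distinct by \eqref{eqn:loop}.
Hence $z_0,z^1,\ldots,z^N$ are distinct and form a strictly monotone set.
For small $\varepsilon$ they lie in $\mcf V$, and by continuity $\{z_0,\tilde z^1,\ldots,\tilde z^N\}$ is still strictly antimonotone.

We apply Lemma~\ref{lem:interpolation} to the first set, and to the second set after changing the sign of $\nu$.
This gives strongly monotone Lipschitz operators $A$ and $B$ with $z_0,z^k\in\mcf A$ and $z_0,\tilde z^k\in\mcf B$.
The solution $z_0$ is unique by strong monotonicity, and $(z^k,\tilde z^k)$ is an $N$-periodic run by \eqref{eqn:Xi}.
\end{proof}

\subsection{First-order condition}

\begin{proposition}\label{prop:first}
Let $n\ge2$.
If the scheme has no small cycles at $z_0$, then $E_+(z_0)\perp E_-(z_0)$.
\end{proposition}
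\begin{proof}
Write $b=b_{z_0}$, and decompose vectors as $v=v_++v_-$ with $v_\pm\in E_\pm(z_0)$.
If $v\ne0$ is null, then
\[
  \theta(z_0)\,b(v,v)=q(v_+)+[v_+,v_-]=\half\big(q(v_+)-q(v_-)\big)>0 .
\]
Suppose that $b$ is not symmetric on some two-dimensional null subspace.
The symmetric part of $b$ is positive definite there, so the subspace has a basis $v,w$ with
\[
  b(v,v)=b(w,w)=1,\qquad b(v,w)=-b(w,v)=a>0 .
\]
The curve $\zeta(t)=r(v\cos t+w\sin t)$ satisfies
\[
  [\omega,\zeta]=-ar^2+O(r^3),\qquad [\Delta\omega,\Delta\zeta]=\big(-ar^2+O(r^3)\big)\delta^2 .
\]
It is therefore admissible for all small $r>0$, which contradicts Lemma~\ref{lem:loop}.

Hence the alternating part of $b$ vanishes on all two-dimensional null subspaces, and it is zero by Lemma~\ref{lem:alternating}.
For $v\in E_+(z_0)$ and $w\in E_-(z_0)$ we conclude that $[v,w]=\theta(z_0)b(v,w)=\theta(z_0)b(w,v)=0$.
\end{proof}

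For $\pi=x+\gamma_1\nu$ and $\rho=x-\gamma_2\nu$, orthogonality means $\gamma_1=\gamma_2$, as in \cite{Ryu20}.

\subsection{Second-order condition}

Once orthogonality holds, $b_z$ is symmetric and the leading terms in the preceding proof vanish.
To reach the next order, we combine two rotations with frequencies $1$ and $2$.
This is where four dimensions are needed.

We call a pair $(\xi,\eta)$ of vectors in $\C^n$ a \emph{frame} if $\xi=e_1+ie_2$ and $\eta=e_3+ie_4$ for some orthonormal vectors $e_1,\ldots,e_4\in\R^n$.
A frame satisfies
\[
  \xi\cdot\xi=\eta\cdot\eta=\xi\cdot\eta=\xi\cdot\bar\eta=0,\qquad \xi\cdot\bar\xi=\eta\cdot\bar\eta=2 .
\]
Conjugating either vector, or multiplying it by a complex number of modulus one, gives another frame.
Any two frames are related by a real orthogonal matrix.

\begin{lemma}\label{lem:resonance}
Let $G$ be a smooth map from a neighborhood of $0\in\R^n$ to the symmetric matrices, with
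\[
  v\cdot G(u)w=v\cdot w+\Gamma(u;v,w)+O(\norm{u}^2),
\]
where $\Gamma$ is trilinear.
Suppose that, for some frame $(\xi,\eta)$, the numbers $\alpha\eqdef\Gamma(\eta;\xi,\xi)$ and $\beta\eqdef\Gamma(\xi;\xi,\eta)$ satisfy $|\im\alpha|>2|\im\beta|$.
Then every neighborhood of $0$ contains a smooth $2\pi$-periodic curve $u$ such that, for some $c>0$,
\[
  G(u)\dot u\cdot u\le-c,\qquad \Delta\big(G(u)\dot u\big)\cdot\Delta u\le-c\,\delta^2 .
\]
\end{lemma}
\begin{proof}
Replacing $\eta$ by $-\eta$ if necessary, we may assume that
\[
  \mu\eqdef-\quarter\big(\im\alpha+2|\im\beta|\big)>0 .
\]
Let $K$ be the real skew-symmetric matrix with $K\bar\xi=i\bar\xi$ and $K\eta=2i\eta$ that vanishes on the orthogonal complement of $e_1,\ldots,e_4$.
The curve
\[
  u_0(t)\eqdef\re\big(\bar\xi e^{it}+\eta e^{2it}\big)
\]
satisfies $\dot u_0=Ku_0$.
Define $F(t)\in\R^n$ by $F(t)\cdot w=\Gamma(u_0(t);\dot u_0(t),w)$ for all $w$.

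The function $F$ belongs to the finite-dimensional space of $\R^n$-valued trigonometric polynomials of degree at most four.
The operator $d/dt-K$ is skew-adjoint on this space for the $L^2$ inner product.
Hence there is a trigonometric polynomial $u_1$ such that
\[
  \dot u_1-Ku_1+F=F_0,
\]
where $F_0$ is the orthogonal projection of $F$ onto the kernel of the operator.
The kernel consists of the functions $e^{tK}v$, and thus
\[
  F_0(t)=v_0+\re\big(c_1\bar\xi e^{it}+c_2\eta e^{2it}\big),\qquad v_0\in\ker K .
\]
Here $c_1$ is the coefficient of $e^{it}$ in $F\cdot\xi$, and $c_2$ is the coefficient of $e^{2it}$ in $F\cdot\bar\eta$.
Substituting
\begin{align*}
  u_0&=\half\big(\bar\xi e^{it}+\xi e^{-it}+\eta e^{2it}+\bar\eta e^{-2it}\big)\\
  \dot u_0&=\tfrac{i}{2}\big(\bar\xi e^{it}-\xi e^{-it}+2\eta e^{2it}-2\bar\eta e^{-2it}\big)
\end{align*}
gives $c_1=\tfrac{i}{4}(2\beta-\alpha)$ and $c_2=\tfrac{i}{4}\bar\beta$.
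For every $\lambda\in[0,4]$ we therefore have
\[
  \re c_1+\lambda\re c_2=\quarter\big(\im\alpha+(\lambda-2)\im\beta\big)\le-\mu .
\]
The frame identities now yield
\begin{equation}\label{eqn:F0}
\begin{split}
  F_0\cdot u_0&=\re c_1+\re c_2\le-\mu\\
  \Delta F_0\cdot\Delta u_0&=\big(\re c_1+|e^{it}+e^{it'}|^2\re c_2\big)\delta^2\le-\mu\,\delta^2 .
\end{split}
\end{equation}
Set $u\eqdef ru_0+r^2u_1$ with $r>0$ small.
Then
\[
  G(u)\dot u=r\dot u_0+r^2(\dot u_1+F)+r^3R=Ku+r^2F_0+r^3R,
\]
where $R=R(t,r)$ is smooth and periodic in $t$.
Since $K$ is skew-symmetric, \eqref{eqn:F0} gives
\[
  G(u)\dot u\cdot u\le-\mu r^3+O(r^4),\qquad
  \Delta\big(G(u)\dot u\big)\cdot\Delta u\le\big(-\mu r^3+O(r^4)\big)\delta^2 . \qedhere
\]
\end{proof}

Consider the level set of $\pi$ or of $\rho$ through a point $z$, and let $E$ be its tangent space at $z$.
The level set is \emph{umbilic} at $z$ if there is a vector $H\in E^\perp$ such that
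\begin{equation}\label{eqn:umbilic}
  \ddot c(0)-q(\dot c(0))H\in E
\end{equation}
for every smooth curve $c$ in the level set with $c(0)=z$.
In other words, its second fundamental form is $[\cdot,\cdot]H$.

\begin{proposition}\label{prop:second}
Let $n\ge4$, and suppose that $E_+(z)\perp E_-(z)$ for all $z$ near $z_0$.
If the scheme has no small cycles at $z_0$, then the level sets of $\pi$ and $\rho$ through $z_0$ are umbilic at $z_0$.
\end{proposition}
\begin{proof}
Choose linear coordinates $z=z_0+(y,y')$ adapted to $E_+(z_0)\oplus E_-(z_0)$, in which $q(y,y')=\norm{y}^2-\norm{y'}^2$.
By orthogonality, there is a smooth matrix function $S$ with $S(z_0)=0$ such that, near $z_0$,
\[
  E_+(z)=\{(v,S(z)v)\mid v\in\R^n\},\qquad E_-(z)=\{(S(z)^Tv',v')\mid v'\in\R^n\}.
\]
The level set of $\rho$ through $z_0$ is locally a graph $y'=\psi(y)$, along which $D\psi=S$.
The level set of $\pi$ is locally a graph $y=\chi(y')$, along which $D\chi=S^T$.
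Let $\Psi\eqdef D^2\psi(0)$ and $\Psi'\eqdef D^2\chi(0)$.
These are symmetric bilinear maps with values in $\R^n$, and we must show that each is a fixed vector times the inner product.
Since $D\psi(0)=D\chi(0)=0$, we have
\begin{equation}\label{eqn:S}
  v'\cdot S(z)v=v'\cdot\Psi(v,y)+v\cdot\Psi'(v',y')+O(\norm{z-z_0}^2).
\end{equation}

Let $U$ be an orthogonal matrix, so that $\{(u,Uu)\mid u\in\R^n\}$ is a null subspace.
For $z=z_0+(u,Uu)$, define the symmetric matrix $G(u)$ by
\[
  v\cdot G(u)w=\theta(z_0)\,b_z\big((v,Uv),(w,Uw)\big).
\]
We have $\Pi(z)(v,Uv)=(v-S^TUv,\,Sv)+O(\norm{S}^2)$, and thus
\[
  v\cdot G(u)w=\frac{\theta(z_0)}{\theta(z)}\big(v\cdot w-Uv\cdot Sw-Uw\cdot Sv\big)+O(\norm{u}^2).
\]
By \eqref{eqn:S}, the linear term of $G$ is
\begin{align*}
  \Gamma(u;v,w)=l(u)\,v\cdot w&-Uv\cdot\Psi(w,u)-w\cdot\Psi'(Uv,Uu)\\
  &-Uw\cdot\Psi(v,u)-v\cdot\Psi'(Uw,Uu),
\end{align*}
where the linear form $l$ comes from the derivative of $\theta$.

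Now take any two frames $(\xi,\eta)$ and $(\xi',\eta')$, and choose $U$ with $U\xi=\xi'$ and $U\eta=\eta'$.
Define
\begin{equation}\label{eqn:coefficients}
\begin{aligned}
  a_1&\eqdef\xi'\cdot\Psi(\xi,\eta), &\qquad a_2&\eqdef\eta'\cdot\Psi(\xi,\xi),\\
  a_1'&\eqdef\xi\cdot\Psi'(\xi',\eta'), &\qquad a_2'&\eqdef\eta\cdot\Psi'(\xi',\xi').
\end{aligned}
\end{equation}
Since $\xi\cdot\xi=\xi\cdot\eta=0$, the form $l$ does not contribute to $\alpha$ or $\beta$, and we obtain
\[
  \alpha=-2(a_1+a_1'),\qquad \beta=-(a_1+a_1'+a_2+a_2').
\]
If $|\im\alpha|>2|\im\beta|$, then the curves in Lemma~\ref{lem:resonance} give arbitrarily small admissible loops $\zeta=(u,Uu)$, which contradicts Lemma~\ref{lem:loop}.
Hence
\begin{equation}\label{eqn:frames}
  |\im(a_1+a_1')|\le|\im(a_1+a_1'+a_2+a_2')|
\end{equation}
for all pairs of frames.
The result follows from Lemma~\ref{lem:frames}.
\end{proof}

\section{Recovering the Embedding}\label{sec:geometry}

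In \S\ref{sec:levels} and \S\ref{sec:subspace} we consider a scheme on $\mcf Z$, with $n\ge2$, that satisfies the following condition:
\begin{equation}\label{eqn:condition}
  \text{at every $z\in\mcf Z$, $E_+(z)\perp E_-(z)$ and both level sets are umbilic.}
  \tag{$\mcf C$}
\end{equation}
We show that its subproblems are then described by a single subspace of $\R^{2n+2}$.

\subsection{Lifting the level sets}\label{sec:levels}

Let $H_\pi(z)\in E_+(z)$ and $H_\rho(z)\in E_-(z)$ be the vectors in \eqref{eqn:umbilic} for the level sets of $\pi$ and $\rho$.
They depend smoothly on $z$, as do the second fundamental forms.
Define
\begin{align*}
  N_+(z)&\eqdef\{L_z\zeta+[\zeta,H_\pi(z)]\hat z\mid\zeta\in E_+(z)\}\\
  N_-(z)&\eqdef\{L_z\zeta+[\zeta,H_\rho(z)]\hat z\mid\zeta\in E_-(z)\}.
\end{align*}
By Proposition~\ref{prop:lift}, these subspaces have dimension $n$, the first is positive definite, and the second is negative definite.
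They are orthogonal to each other and to $\hat z$.

\begin{lemma}\label{lem:spheres}
Under \eqref{eqn:condition}, the subspace $N_+$ is locally constant on each level set of $\pi$, and $N_-$ is locally constant on each level set of $\rho$.
\end{lemma}
\begin{proof}
Let $c(t_1,\ldots,t_n)$ be a local parametrization of a level set of $\pi$, and let $\hat c$ be its lift.
The matrix $g_{ij}\eqdef[\partial_ic,\partial_jc]$ is invertible.
Set $m\eqdef L_cH_\pi(c)+o$, and let $\mcf O$ be the span of $\hat c,\partial_1\hat c,\ldots,\partial_n\hat c,m$.
By Proposition~\ref{prop:lift}(i)--(ii), these $n+2$ vectors are linearly independent and $\mcf O^\perp=N_+(c)$.

Polarizing \eqref{eqn:umbilic} and using Proposition~\ref{prop:lift}(iii), we see that $\partial_i\partial_j\hat c-g_{ij}m$ is a linear combination of the vectors $\partial_k\hat c$ with smooth coefficients.
In particular, $\partial_i\partial_j\hat c\in\mcf O$.
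Differentiating once more gives $\partial_k\partial_i\partial_j\hat c-g_{ij}\partial_km\in\mcf O$.
Since third derivatives are symmetric,
\[
  g_{ij}\partial_km-g_{kj}\partial_im\in\mcf O .
\]
Multiplying by the entries $g^{ij}$ of the inverse matrix and summing over $i,j$ yields $(n-1)\partial_km\in\mcf O$.
Thus the derivatives of all the spanning vectors belong to $\mcf O$, and $\mcf O$ is locally constant.
The proof for $\rho$ is the same.
\end{proof}

\subsection{The underlying subspace}\label{sec:subspace}

\begin{proposition}\label{prop:subspace}
Under \eqref{eqn:condition}, the subspaces $N_+(z)$, $z\in\mcf Z$, span a subspace $V$ of dimension $n+1$, and the subspaces $N_-(z)$ span $V^\perp$.
\end{proposition}
\begin{proof}
The map $(\pi,\rho)$ is a local diffeomorphism.
Let $\mcf U\subseteq\mcf Z$ be a nonempty open set that it maps diffeomorphically onto a product of two connected open sets, and let $V_\pm(\mcf U)$ be the span of the subspaces $N_\pm(z)$, $z\in\mcf U$.

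For $z,z'\in\mcf U$, there is $z''\in\mcf U$ with $\pi(z'')=\pi(z)$ and $\rho(z'')=\rho(z')$.
Lemma~\ref{lem:spheres} gives
\[
  N_+(z)=N_+(z'')\perp N_-(z'')=N_-(z').
\]
Hence $V_+(\mcf U)\perp V_-(\mcf U)$, and the two dimensions add up to at most $2n+2$.
If one of these subspaces had dimension $n$, then it would be orthogonal to $\hat z$ for all $z\in\mcf U$, contrary to Proposition~\ref{prop:lift}(iv).
Therefore both have dimension $n+1$, and $V_-(\mcf U)=V_+(\mcf U)^\perp$.

By the dimension count, these subspaces do not change when $\mcf U$ is replaced by a smaller set of the same kind.
They therefore agree for overlapping sets, and the result follows since $\mcf Z$ is connected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Suppose that the points at which the scheme has no small cycles are dense in $\R^{2n}$.
By Proposition~\ref{prop:first} and continuity, $E_+(z)\perp E_-(z)$ everywhere.
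By Proposition~\ref{prop:second} and continuity of the second fundamental forms, both level sets are umbilic everywhere.
Thus \eqref{eqn:condition} holds.

Let $V$ be the subspace in Proposition~\ref{prop:subspace}.
Fix a point $z_0$ and write $V=N_+(z_0)\oplus\R v$ with $v\perp N_+(z_0)$.
We distinguish three cases.

\paragraph{$q(v)>0$.}
Here $V$ is positive definite and $V^\perp$ is negative definite.
Choosing orthonormal bases of both, we obtain a preconditioner $W$ that maps $V$ onto $\{(X,X)\mid X\in\R^{n+1}\}$.
The definition of $N_\pm$ gives
\[
  L_zE_+(z)\subseteq V+\R\hat z,\qquad L_zE_-(z)\subseteq V^\perp+\R\hat z .
\]
Thus $E_\pm(z)$ are contained in the subspaces \eqref{eqn:kernels} of the homogeneous scheme associated with $W$.
All four subspaces have dimension $n$, so the two schemes are equivalent.

\paragraph{$q(v)<0$.}
Here $V$ has signature $(n,1)$, and $\R^{2n+2}=V\oplus V^\perp$.
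Let $P$ be the corresponding projection onto $V$.
For every $z$, the vector $P\hat z\in V$ is orthogonal to the $n$-dimensional positive definite subspace $N_+(z)$, and so $q(P\hat z)\le0$.
By Proposition~\ref{prop:lift}(v), we have $q(Pw)\le0$ for every null vector $w$.
However, there are $w_1\in V$ and $w_2\in V^\perp$ with $q(w_1)=1$ and $q(w_2)=-1$.
Their sum $w$ is null and satisfies $q(Pw)=1$.
Hence this case does not occur.

\paragraph{$q(v)=0$.}
Here $v\in V\cap V^\perp$.
For every $z$, the null vectors $v$ and $\hat z$ belong to the nondegenerate plane $(N_+(z)\oplus N_-(z))^\perp$, so they can be orthogonal only if they are parallel.
It follows that the function $z\mapsto[v,\hat z]$ has at most one zero in $\R^{2n}$.

Write $v=((x_1,\tau_1),(\nu_1,\kappa_1))$.
If $\tau_1\ne0$, then $v=\tau_1\hat z_1$ for some $z_1$, and $[v,\hat z]=-\half\tau_1q(z-z_1)$ has infinitely many zeros.
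Thus $\tau_1=0$ and $[v,\hat z]=[(x_1,\nu_1),z]+\half\kappa_1$, which forces $(x_1,\nu_1)=0$.
Hence $v$ is a nonzero multiple of $o$.

Since $N_+(z)\perp o$, we obtain $N_+(z)=L_zE_+(z)$ and $V=L_zE_+(z)\oplus\R o$ for every $z$.
Deleting the coordinates $\tau$ and $\kappa$ therefore maps $V$ onto $E_+(z)$.
It follows that $E_+(z)$ does not depend on $z$, and neither does $E_-(z)=E_+(z)^\perp$.
A preconditioner that maps $E_\pm$ onto $\{(X,\pm X)\mid X\in\R^n\}$ defines an equivalent classical scheme.
\qed

\section{Applications}\label{sec:applications}

\subsection{The scalar equation}

Each step of \cite[Alg.~1]{Ban26} with $\tau^k>0$ solves a scalar equation, which in general takes several evaluations of a proximity operator.
One might look for a nonlinear scheme in which step \eqref{eqn:scheme:A} is a single ordinary resolvent, with an argument and a step size or metric that depend on the state.
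The level sets of $\pi$ would then be affine subspaces.

\begin{corollary}
Let $n\ge4$.
A scheme on $\R^{2n}$ that has no small cycles, and for which the level sets of $\pi$ are affine subspaces, is equivalent to a classical scheme.
\end{corollary}
\begin{proof}
Condition \eqref{eqn:condition} holds as in \S\ref{sec:proof}, and $H_\pi=0$.
Thus $N_+(z)\perp o$ for all $z$, and $o\in V^\perp$ by Proposition~\ref{prop:subspace}.
Since $o$ is null, $V^\perp$ is not negative definite.
Only the last case in \S\ref{sec:proof} remains.
\end{proof}

\subsection{Bregman Douglas-Rachford splitting}

Let $\phi$ be a smooth function with positive definite Hessian on a nonempty open convex set $\Omega\subseteq\R^n$, and let $\gamma,\theta>0$.
On $\mcf Z=\Omega\times\R^n$, define
\begin{equation}\label{eqn:bregman}
  \pi(z)=\nabla\phi(x)+\gamma\nu,\quad
  \rho(z)=\nabla\phi(x)-\gamma\nu,\quad
  \Phi(z,\tilde z)=(1-\theta)\pi(z)+\theta\pi(\tilde z).
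\end{equation}
For $\theta=\half$ this is the method of \cite{MXZ25} with a constant step size, written in the mirror variable.
Each of its subproblems has at most one solution, so a run is determined by its initial state.
Since the results of \S\ref{sec:cycles} are local, they apply also when $\Omega\ne\R^n$.

\begin{corollary}
Let $n\ge4$.
For all $\gamma,\theta>0$, scheme \eqref{eqn:bregman} has small cycles at every point $(x_0,\nu_0)\in\mcf Z$ with $D^3\phi(x_0)\ne0$.
In particular, it can converge on all monotone inclusions with a solution in $\mcf Z$ only if $\phi$ is quadratic.
\end{corollary}
\begin{proof}
We have $E_\pm(z)=\{(v,\pm\gamma^{-1}\nabla^2\phi(x)v)\mid v\in\R^n\}$, so \ref{A1} and \ref{A2} hold and $E_+(z)\perp E_-(z)$.
Suppose that there are no small cycles at $z_0=(x_0,\nu_0)$.
By Proposition~\ref{prop:second}, condition \eqref{eqn:umbilic} holds for the curves
\[
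  c(t)=\Big(x_0+tv,\ \nu_0-\gamma^{-1}\big(\nabla\phi(x_0+tv)-\nabla\phi(x_0)\big)\Big),
\]
which lie in a level set of $\pi$.
Applying $D\pi(z_0)$ to \eqref{eqn:umbilic} and polarizing, we find a vector $a\in\R^n$ such that
\[
  D^3\phi(x_0)(v,v',w)=D^2\phi(x_0)(v,v')\;a\cdot w\qquad\text{for all } v,v',w .
\]
Given $w$, choose $v\ne0$ with $D^2\phi(x_0)(v,w)=0$.
Symmetry of the third derivative gives
\[
  D^2\phi(x_0)(v,v)\;a\cdot w=D^2\phi(x_0)(v,w)\;a\cdot v=0 .
\]
Hence $a=0$ and $D^3\phi(x_0)=0$.
\end{proof}

\appendix

\section{Supporting Results}

\begin{lemma}\label{lem:interpolation}
Every nonempty finite strictly monotone subset of $\R^{2n}$ is contained in the graph of a strongly monotone Lipschitz operator $A\colon\R^n\to\R^n$.
\end{lemma}
\begin{proof}
Since $4q(x,\nu)=\norm{x+\nu}^2-\norm{x-\nu}^2$, the assignment $x+\nu\mapsto x-\nu$ is well defined on the given set and has a Lipschitz constant $\lambda<1$.
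Kirszbraun's theorem \cite{Kir34} states that a Lipschitz map from a subset of $\R^n$ into $\R^n$ extends to $\R^n$ with the same constant.
Let $R$ be such an extension.
The map $I+R$ is a bi-Lipschitz bijection, so
\[
  A\big(\half(s+Rs)\big)\eqdef\half(s-Rs)
\]
defines a Lipschitz operator on $\R^n$ whose graph contains the given set.
Points $z,z'$ of the graph with parameters $s,s'$ satisfy
\[
  q(z-z')\ge\quarter(1-\lambda^2)\norm{s-s'}^2\ge\quarter(1-\lambda^2)\norm{x-x'}^2 . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:alternating}
Let $n\ge2$.
An alternating bilinear form $a$ on $\R^{2n}$ that vanishes on every two-dimensional null subspace is zero.
\end{lemma}
\begin{proof}
Let $v_j$ and $w_j$ be the standard basis vectors of the two factors of $\R^n\times\R^n$, and let $i\ne j$.
The pairs $(v_i,v_j)$, $(w_i,w_j)$ and $(v_i,w_j)$ span null subspaces, so $a$ vanishes on them.
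The pairs $(v_i+v_j,\,w_i-w_j)$ and $(v_i+w_j,\,w_i-v_j)$ also span null subspaces.
They give $a(v_i,w_i)-a(v_j,w_j)=0$ and $a(v_i,w_i)+a(v_j,w_j)=0$, respectively.
\end{proof}

\begin{lemma}\label{lem:frames}
Let $n\ge4$, and let $\Psi,\Psi'\colon\R^n\times\R^n\to\R^n$ be symmetric and bilinear.
If the numbers \eqref{eqn:coefficients} satisfy \eqref{eqn:frames} for all pairs of frames, then each of $\Psi$ and $\Psi'$ is a fixed vector times the inner product.
\end{lemma}
\begin{proof}
Fix a pair of frames, and replace $(\xi,\eta,\xi',\eta')$ by $(s\xi,t\eta,\bar s\xi',t'\eta')$, where $s,t,t'$ are complex numbers of modulus one.
The numbers $a_1,a_1',a_2,a_2'$ are multiplied by $t$, $t'$, $s^2t'$ and $\bar s^2t$, respectively.
Thus \eqref{eqn:frames} becomes
\[
  |m|\le|m+\im(s^2d)|,\qquad\text{where}\quad
  m\eqdef\im(ta_1+t'a_1'),\quad d\eqdef t'a_2-\overline{ta_2'} .
\]
As $s$ varies, $\im(s^2d)$ takes all values in $[-|d|,|d|]$, and so $md=0$.
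Both $m$ and $d$ are real-analytic functions of $(t,t')$ on a torus, so one of them vanishes identically.
Hence $a_1=a_1'=0$ or $a_2=a_2'=0$.
In particular, $a_1a_2=a_1'a_2'=0$ for all pairs of frames.

A symmetric bilinear map that vanishes on all orthonormal pairs is a fixed vector times the inner product.
Suppose, then, that $\Psi(v,w)\ne0$ for some orthonormal $v,w$.
For $\xi=v+iw$ we have $\im\Psi(\xi,\xi)=2\Psi(v,w)\ne0$.
The possible vectors $\eta'$ span $\C^n$, so $a_2\ne0$ for some pair of frames.

The frames form a real-analytic manifold.
It is connected when $n\ge5$, and when $n=4$ it has two components, which are exchanged by conjugating either vector.
Since $a_2$ does not depend on $\eta$ or $\xi'$, it does not vanish identically on any component of the manifold of pairs of frames.
It is therefore nonzero on a dense set, and $a_1$ vanishes identically.

The possible vectors $\xi'$ also span $\C^n$, so $\Psi(e_1\pm ie_2,\,e_3\pm ie_4)=0$ for all orthonormal $e_1,\ldots,e_4$ and all four choices of signs.
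Adding these equalities gives $\Psi(e_1,e_3)=0$, which is a contradiction for $e_1=v$ and $e_3=w$.
The argument for $\Psi'$ is the same.
\end{proof}

\end{document}
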